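\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\clip}{clip}

\title{Sharp Conditions for Best-response Algorithms\\ in Lattice Convex-Quadratic Simultaneous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best-response (BR) algorithm for two players who minimize convex quadratics over lattices. Sankaranarayanan proved that if all singular values of the interaction matrices $R_1,R_2$ are below $1$, then the algorithm ends in a finite trap that contains an approximate equilibrium. He conjectured that this equilibrium is exact. We replace the singular value condition by necessary and sufficient ones. The algorithm terminates for all lattices, linear terms, initial points and choices among tied responses if and only if $R_1R_2$ has spectral radius below $1$. This includes the boundary case of radius exactly $1$. The errors of trap equilibria are bounded in every such game if and only if no eigenvalue of $R_1R_2$ has modulus $1$. In terms of the parameters of the earlier error bound we find the exact worst-case error, which is more than eight times smaller. The conjecture is false: under the termination condition, traps always support an exact equilibrium only for weighted potential games and games with one-way interaction. Finally, a modified algorithm finds an exact mixed equilibrium whenever $1$ is not an eigenvalue of $R_1R_2$, and this condition cannot be weakened.
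\end{abstract}

\section{Introduction}

A simple way to look for a Nash equilibrium is to let every player respond optimally to the last move of the others, and to repeat. In a finite game this best-response (BR) algorithm must revisit a profile. It has then found a pure Nash equilibrium (PNE) or a cycle, called a \emph{trap}, in which one can look for a mixed-strategy Nash equilibrium (MNE). With unbounded discrete strategy sets the iterates can also escape to infinity. Sankaranarayanan \cite{S} studied these outcomes for the following games.

\begin{definition}
A \emph{lattice convex-quadratic simultaneous game} is given by
\begin{equation}\tag{LCQS}\label{eq:game}
\begin{aligned}
\textbf{$x$-player: }&\min_{x\in\Lambda_1}\ f_1(x,y)=\tfrac12x^\top Q_1x+(C_1y+d_1)^\top x,\\
\textbf{$y$-player: }&\min_{y\in\Lambda_2}\ f_2(x,y)=\tfrac12y^\top Q_2y+(C_2x+d_2)^\top y,
\end{aligned}
\end{equation}
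with full-rank lattices $\Lambda_i\subset\R^{n_i}$ and symmetric positive definite $Q_i$.
\end{definition}

Let $R_i=Q_i^{-1}C_i$ be the \emph{interaction matrices}, and put $M=R_1R_2$. The main result of \cite{S} (Theorem 2 and Corollary 10) assumes that all singular values of $R_1$ and $R_2$ are below $1$. It concludes that the algorithm terminates, and that an MNE of the game restricted to the trap is an equilibrium of \eqref{eq:game} up to an explicit additive error. Divergence is proved there when all singular values exceed $1$, and in one intermediate example. Conjecture 1 of \cite{S} asserts that the additive error is in fact zero. A small game shows that it is not.

\begin{example}\label{ex:intro}
Consider
\[
\textbf{$x$-player: }\min_{x\in\Z}\ 3x^2+4xy,\qquad\qquad
\textbf{$y$-player: }\min_{y\in\Z}\ 3y^2-4xy .
\]
Both singular values are $2/3$, and the algorithm cycles through $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$. Fabiani and Sagratella \cite[Example 1]{FS} use this cycle to show that best responses need not converge. The game restricted to $\{\pm1\}^2$ is matching pennies. Its only MNE is uniform and costs each player $3$, while a deviation to $0$ costs $0$.
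\end{example}

Three questions remain. Exactly when does the algorithm terminate? How large can the error in a trap be? When can an exact equilibrium be retrieved?

\paragraph{Contributions.}
We fix $Q_1,Q_2,C_1,C_2$ and ask, as the theorems of \cite{S} do, for guarantees that hold for all lattices and linear terms.
\begin{enumerate}
\item Termination is guaranteed if and only if the spectral radius $\rho(M)$ is below $1$ (Theorem~\ref{thm:term}). If $\rho(M)\ge1$, there is a game and a tie-breaking rule for which \emph{every} initial point diverges. Sufficiency is a standard contraction argument. The substance is the converse at $\rho(M)=1$, where the rounding errors decide the outcome. The use of ties there cannot be avoided (Proposition~\ref{prop:ties}).
\item The errors of trap equilibria are guaranteed to be bounded if and only if $M$ has no eigenvalue on the unit circle (Theorem~\ref{thm:circle}).
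\item We determine the exact worst-case error for all positive values of the parameters in \cite[Corollary 10]{S}, under a weaker hypothesis (Theorem~\ref{thm:sharp}).
\item For $\rho(M)<1$, every trap is guaranteed to support an exact MNE if and only if one of $C_1$ and $C_2^\top$ is a nonnegative multiple of the other (Theorem~\ref{thm:conj}). So the failure in Example~\ref{ex:intro} occurs for arbitrarily weak interactions.
\item An algorithm that generates best responses finds an exact MNE whenever $1$ is not an eigenvalue of $M$. If $1$ is an eigenvalue, even approximate equilibria may not exist (Theorem~\ref{thm:exact}).
\end{enumerate}
Appendix~\ref{app:multi} gives the exact singular value threshold for any number of players.

\subsection{Related Literature}

\paragraph{Integer Programming Games.}
The sampled generation method of Carvalho, Lodi and Pedroso \cite{CLP}, like the double oracle method \cite{MGB}, alternates between solving a finite game and adding best responses. Its termination proof needs bounded strategy sets, as do most methods surveyed in \cite{CDLS}. Our Algorithm~\ref{alg:clip} follows this scheme, but changes the finite problem so that the generated strategies stay bounded.

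\paragraph{The BR algorithm.}
Descent arguments for potential games are due to Monderer and Shapley \cite{MS}, and the sufficiency part of Theorem~\ref{thm:conj} is one. Potentials are known to be necessary for universal guarantees in other models, such as cost sharing \cite{GMW}. Apart from \cite{S}, the closest work is that of Fabiani and Sagratella \cite{FS}. They show that mixed-integer best responses approach a bounded region when the continuous responses form a block contraction. This is the mechanism of Theorem~\ref{thm:term}(i). Lee et al.\ \cite{LHCB} treat cycling in finite integer games by random restarts.

\paragraph{Linear maps with rounding.}
The BR iteration is an affine map followed by rounding. Cycles of such systems have long been studied for digital filters, see for example \cite{J}. Baier et al.\ \cite{B} show that bounded rounding errors are dominated by the linear part when no eigenvalue has modulus $1$, and we use this idea in Remark~\ref{rem:slab} and Theorem~\ref{thm:circle}(i). On the unit circle they handle special rules, such as rounding away from zero in Jordan coordinates, and leave nearest-point rounding of a plane rotation open. We do not settle that problem. Our observation is that two successive nearest-point steps, on suitable lattices, can round each coordinate in either direction.

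\section{Definitions and Algorithm descriptions}

\subsection{Lattices.}
A full-rank lattice is the set of integer combinations of a basis. We write $\|\cdot\|$ for the Euclidean norm and $|v|_i=(v^\top Q_iv)^{1/2}$. In the space of player $i$, the words \emph{nearest}, \emph{distance} and \emph{orthogonal} refer to $|\cdot|_i$. For $z=(x,y)$ put $|z|^2=|x|_1^2+|y|_2^2$. The induced operator norm is also written $|\cdot|$.

Let $N(u,S)$ be the set of points of $S$ nearest to $u$. The covering radius and the proximity bound of \cite{S} are
\[
\mu_i=\max_u\dist(u,\Lambda_i),\qquad
\pi_i=\sup\{\|p-u\|: u\in\R^{n_i},\ p\in N(u,\Lambda_i)\}.
\]
Both are finite. We put $\mu^2=\mu_1^2+\mu_2^2$. If $\lambda_i$ is the largest eigenvalue of $Q_i$, then $\mu_i\le\sqrt{\lambda_i}\,\pi_i$.

\subsection{The game and equilibria.}
We call $(Q_1,Q_2,C_1,C_2)$ a \emph{frame}. An \emph{instance} of the frame is a choice of $\Lambda_1,\Lambda_2$ and $d_1,d_2$. It is convenient to specify $b_i=-Q_i^{-1}d_i$ in place of $d_i$. The continuous minimizers, or \emph{targets}, are $T_1y=b_1-R_1y$ and $T_2x=b_2-R_2x$. Jointly,
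\[
Tz=Az+b,\qquad A=\begin{pmatrix}0&-R_1\\-R_2&0\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\b_2\end{pmatrix}.
\]
Since $f_1(x,y)=\frac12|x-T_1y|_1^2-\frac12|T_1y|_1^2$, the set of best responses to $y$ is $N(T_1y,\Lambda_1)$. Likewise, the set of best responses to $x$ is $N(T_2x,\Lambda_2)$.

A mixed profile $\zeta=(\zeta_1,\zeta_2)$ is a pair of independent, finitely supported distributions on the lattices. Let $\bar z=(\bar x,\bar y)$ be its mean. The most that the $x$-player gains by deviating is the \emph{regret}
\begin{equation}\label{eq:reg}
\reg_1(\zeta)=\tfrac12\E|x-T_1\bar y|_1^2-\tfrac12\dist(T_1\bar y,\Lambda_1)^2,
\end{equation}
and $\reg_2$ is symmetric. The profile is a \emph{$\Delta$-MNE} if both regrets are at most $\Delta$, and an MNE if both vanish. By \eqref{eq:reg} and Jensen's inequality, every $\Delta$-MNE satisfies
\begin{equation}\label{eq:loc}
|(I-A)\bar z-b|^2\le\E|z-T\bar z|^2\le4\Delta+\mu^2 .
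\end{equation}

\subsection{The BR algorithm.}
\begin{algorithm}[h]
\caption{The best-response algorithm \cite{S}}\label{alg:BR}
\begin{algorithmic}[1]
\Require An instance and $z^0=(x^0,y^0)\in\Lambda_1\times\Lambda_2$
\For{$l=1,2,\dots$}
\State Choose $x^l\in N(T_1y^{l-1},\Lambda_1)$ and $y^l\in N(T_2x^{l-1},\Lambda_2)$
\State If $z^l=z^k$ for some $k<l$, \Return $S_1=\{x^k,\dots,x^l\}$ and $S_2=\{y^k,\dots,y^l\}$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{S}, the choice among tied responses is arbitrary. A \emph{run} is any sequence that Algorithm~\ref{alg:BR} can produce. A \emph{tie-breaking rule} fixes one best response to each strategy. Every run satisfies
\begin{equation}\label{eq:rec}
z^{t+1}=Az^t+b+e^t,\qquad|e^t|\le\mu .
\end{equation}
Bounded sets contain finitely many lattice points, so a run either terminates or \emph{diverges}, meaning $|z^t|\to\infty$.

A \emph{trap} is a possible output $(S_1,S_2)$. Each point of $S_1$ is a best response to some point of $S_2$, and each point of $S_2$ has a best response in $S_1$. The same holds with the players exchanged. A \emph{trap equilibrium} is an MNE of the finite game restricted to a trap. Its regrets are always measured in the full game.

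\subsection{Adequate objectives.}
Let $\sigma_i$ be the largest singular value of $R_i$. In \cite{S} the objectives are called \emph{positively adequate} if $\sigma_1,\sigma_2<1$.

\begin{definition}
A frame is \emph{spectrally adequate} if $\rho(M)<1$. It is \emph{hyperbolic} if no eigenvalue of $M$ has modulus $1$. It is \emph{regular} if $1$ is not an eigenvalue of $M$.
\end{definition}

Each of these four conditions implies the next. The matrices $R_1=R_2=\left(\begin{smallmatrix}1/2&K\\0&1/2\end{smallmatrix}\right)$ show that a spectrally adequate frame can have $\sigma_1$ and $\sigma_2$ both arbitrarily large.

For $\theta\ne0$ we have $\det(\theta I-A)=\theta^{n_2-n_1}\det(\theta^2I-M)$. So the three conditions in the definition are unchanged if $M$ is replaced by $A$. For a regular frame, $z^*=(x^*,y^*)=(I-A)^{-1}b$ denotes the fixed point of $T$.

\section{Main Results.}

We state the termination criterion first. We then build the lattices needed for its converse (Lemmas~\ref{lem:corner} and \ref{lem:embed}) and prove it. Next we bound the regret in a trap (Lemma~\ref{lem:reg}), which leads to Theorems~\ref{thm:circle} and \ref{thm:sharp}. The last subsection treats exact equilibria.

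\subsection{Necessary and sufficient conditions for finite termination.}

\begin{theorem}\label{thm:term}
Fix a frame.
\begin{enumerate}
\item[(i)] If $\rho(M)<1$, then every run of Algorithm~\ref{alg:BR} on every instance terminates.
\item[(ii)] If $\rho(M)\ge1$, then there are an instance and a tie-breaking rule for which Algorithm~\ref{alg:BR} diverges from every initial point.
\end{enumerate}
\end{theorem}

Thus spectral adequacy is the weakest hypothesis on the frame under which the conclusion of \cite[Theorem 2]{S} holds.

\begin{remark}\label{rem:slab}
If $\rho(M)>1$, divergent runs exist in every instance and for every way of breaking ties. Take a complex row vector $\ell\ne0$ with $\ell A=\theta\ell$ and $|\theta|>1$. By \eqref{eq:rec}, $|\ell z^{t+1}|\ge|\theta||\ell z^t|-c$ for a constant $c$. So every run with $|\ell z^0|>c/(|\theta|-1)$ diverges. This covers all initial points outside a slab.
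\end{remark}

At $\rho(M)=1$ the situation is different.

\begin{proposition}\label{prop:ties}
Let $n_1=n_2=1$ and $M=-1$. In every instance, every run along which all best responses are unique terminates.
\end{proposition}

\subsection{Lattices adapted to the interaction.}

A \emph{cell} of $\Z^m$ is a cube $p+[0,1]^m$ with $p\in\Z^m$. The next lemma aligns the two lattices so that a pair of best responses applies an affine map and then moves to any corner of the resulting cell.

\begin{lemma}[Corner lemma]\label{lem:corner}
Fix a frame in which the range $F$ of $R_2$ has dimension $m\ge1$. There are a basis identifying $F$ with $\R^m$, an affine map $G(w)=Hw+\beta$ of $\R^m$, and an instance with $\Lambda_2\cap F=\Z^m$, such that:
\begin{enumerate}
\item[(a)] the best responses to any $x\in\Lambda_1$ are exactly the corners of a cell $W(x)$ of $\Z^m$;
\item[(b)] if $y\in\Z^m$ and $x$ is any best response to $y$, then $G(y)$ lies in the interior of $W(x)$;
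\item[(c)] every nonzero eigenvalue of $M$ is an eigenvalue of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the singular value decomposition to $R_2$, using the inner products given by $Q_1$ and $Q_2$. It gives an orthogonal basis $a_1,\dots,a_{n_1}$ of $\R^{n_1}$ such that $g_j=-R_2a_j$, $j\le m$, is an orthogonal basis of $F$, and $R_2a_j=0$ for $j>m$. Extend the $g_j$ to an orthogonal basis of $\R^{n_2}$. Let $\Lambda_1$ and $\Lambda_2$ be generated by these two bases. By orthogonality, nearest lattice points are found by rounding each coordinate separately.

Let $H$ be the matrix of $R_2R_1:F\to F$ in the basis $g_1,\dots,g_m$. If $Mv=\theta v$ with $v\neq0$ and $\theta\ne0$, then $R_2v\ne0$ and $R_2R_1(R_2v)=\theta R_2v$. This proves (c).

Choose $\beta$ so that no coordinate of $Hy+\beta$ is an integer for any $y\in\Z^m$. This excludes countably many values of each $\beta_j$. Set
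\[
b_1=\sum_{j\le m}(\beta_j-\tfrac12)a_j,\qquad b_2=\sum_{j\le m}\tfrac12g_j .
\]
For $x=\sum_jx_ja_j\in\Lambda_1$ we get $T_2x=\sum_{j\le m}(x_j+\frac12)g_j$. This gives (a), with $W(x)=(x_1,\dots,x_m)+[0,1]^m$.

For any $v\in\R^{n_1}$, the first $m$ coordinates of $v$ are the coordinates of $-R_2v$ in $F$. Apply this to $v=-R_1y$ with $y\in\Z^m$. The $j$th coordinate of $T_1y$ is then $G(y)_j-\frac12$ for $j\le m$. As $G(y)_j\notin\Z$, every best response has $x_j=\lfloor G(y)_j\rfloor$ for $j\le m$, and (b) follows.
\end{proof}

We also need to transfer traps from subspaces. Let $E_i\subseteq\R^{n_i}$ be nonzero subspaces with orthogonal projections $P_i$. The \emph{compressed frame} on $E_1\times E_2$ has the norms $|\cdot|_i$ and the interaction maps $P_1R_1|_{E_2}$ and $P_2R_2|_{E_1}$.

\begin{lemma}\label{lem:embed}
Every trap of an instance of the compressed frame is a trap of some instance of the original frame. The trap equilibria, and the regrets of all profiles supported in the trap, are the same in both. If $R_1E_2\subseteq E_1$ and $R_2E_1\subseteq E_2$, one instance serves for all traps of the given compressed instance.
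\end{lemma}

\begin{proof}
Let the compressed instance have lattices $\Lambda_i'$, vectors $b_i\in E_i$, targets $T_i'$ and a trap $(S_1,S_2)$. Take a lattice $\Gamma_i$ spanning $E_i^\perp$, put $\Lambda_i=\Lambda_i'+h\Gamma_i$, and keep $b_i$. For $y\in E_2$,
\[
T_1y=T_1'y-(I-P_1)R_1y
\]
is an orthogonal decomposition, and the nearest-point problem splits accordingly. On $\conv S_2$ the second term is bounded, so for large $h$ its only nearest point in $h\Gamma_1$ is $0$. For such $y$ we have $N(T_1y,\Lambda_1)=N(T_1'y,\Lambda_1')$. Moreover $|x-T_1y|_1^2-|x-T_1'y|_1^2$ does not depend on $x\in\Lambda_1'$. The same holds for the other player, and the first two claims follow from \eqref{eq:reg}. Under the last hypothesis the second term vanishes, so $h=1$ works for every trap.
\end{proof}

\subsection{Finite termination of BR algorithm.}

\begin{proof}[Proof of Theorem~\ref{thm:term}]
(i) Since $\rho(A)<1$, the sum $\sum_j|A^j|$ is finite. By \eqref{eq:rec},
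\[
|z^t|\le|A^t||z^0|+(|b|+\mu)\sum_{j\ge0}|A^j| .
\]
So the run is bounded, and it terminates.

(ii) Here $R_2\ne0$. Take the instance of Lemma~\ref{lem:corner}, and a row vector $\ell\ne0$ with $\ell H=\theta\ell$ and $|\theta|\ge1$. If $\theta\ne1$, put
\[
\varphi(w)=\Bigl|\ell w+\frac{\ell\beta}{\theta-1}\Bigr|^2,\qquad\text{so that}\qquad\varphi(G(w))=|\theta|^2\varphi(w).
\]
If $\theta=1$, take $\ell$ real with $\ell\beta\ge0$ and put $\varphi(w)=\ell w$. In both cases $\varphi$ is a nonconstant convex polynomial on $\R^m$, and $\varphi\circ G\ge\varphi$.

The maximum of $\varphi$ on a cell is attained at a corner. It is not attained at an interior point, since convexity would then make $\varphi$ constant on the cell, and hence on $\R^m$.

Let the $y$-player answer $x$ with a fixed corner of $W(x)$ that maximizes $\varphi$. By Lemma~\ref{lem:corner}(a) this is a best response. Fix the responses of the $x$-player arbitrarily. For any initial point and any $t\ge1$ we have $y^t\in\Z^m$, and $G(y^t)$ is interior to $W(x^{t+1})$ by (b). Therefore
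\[
\varphi(y^{t+2})>\varphi(G(y^t))\ge\varphi(y^t).
\]
Under a fixed rule, a repeated profile would make the sequence $(z^t)$ eventually periodic, which this inequality forbids. So no profile repeats, and the run diverges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Suppose such a run diverges. Then one of $(x^{2j})$ and $(x^{2j+1})$ is unbounded. Call it $(\xi_j)$. By \eqref{eq:rec}, $\xi_{j+1}=-\xi_j+O(1)$.

For $\xi\in\Lambda_1$, let $\Psi(\xi)$ be the result of four alternating best responses starting from $\xi$, defined when all four are unique. Each player's response is monotone and is used twice, so $\Psi$ is nondecreasing on its domain. Since $\xi_{j+2}=\Psi(\xi_j)$, the sequences $(\xi_{2j})$ and $(\xi_{2j+1})$ are monotone. One tends to $+\infty$ and the other to $-\infty$. In particular some $\xi$ has $\Psi(\xi)<\xi$.

By Dirichlet's approximation theorem, there are arbitrarily large $\tau\in\Lambda_1$ for which $-R_2\tau$ is arbitrarily close to some $\tau'\in\Lambda_2$. Then $-R_1\tau'$ is close to $-\tau$. A unique nearest point is stable under small changes of the target. So replacing $\xi$ by $\xi+\tau$ shifts the four responses by $\tau',-\tau,-\tau',\tau$ and keeps them unique. Hence $\Psi(\xi+\tau)<\xi+\tau$. For large $\tau$, the increasing sequence has a term $\eta$ with $\eta\le\xi+\tau<\Psi(\eta)$. This contradicts the monotonicity of $\Psi$.
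\end{proof}

\subsection{Retrieval of an approximate equilibrium.}

The error bound in \cite{S} uses the diameter of the trap. We use the variance of the opponent's mixed strategy instead. For $a,s\ge0$ let
\[
\psi(a,s)=\min\bigl\{s(a+s),\ \tfrac12(a+s)^2\bigr\},
\]
which is nondecreasing in both arguments.

\begin{lemma}\label{lem:reg}
Let $\zeta$ be a trap equilibrium of any instance, and let $s=(\E|R_1(y-\bar y)|_1^2)^{1/2}$. Then $\reg_1(\zeta)\le\psi(\mu_1,s)$. The symmetric bound holds for $\reg_2$.
\end{lemma}

\begin{proof}
Draw $y$ from $\zeta_2$ and put $u=T_1y$. Its mean is $\bar u=T_1\bar y$, and $\E|u-\bar u|_1^2=s^2$. Let $X\in S_1$ be a best response to $y$ in the full game, and put $\varepsilon=(\E|X-u|_1^2)^{1/2}\le\mu_1$. By Minkowski's inequality,
\[
\delta:=\dist(\bar u,S_1)\le(\E|X-\bar u|_1^2)^{1/2}\le\varepsilon+s .
\]
Let $p\in N(\bar u,\Lambda_1)$ and $\eta=|p-\bar u|_1$. Since $X$ is nearest to $u$,
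\[
\varepsilon^2\le\E|p-u|_1^2=\eta^2+s^2 .
\]
The support of $\zeta_1$ lies in $N(\bar u,S_1)$. So \eqref{eq:reg} gives
\[
\reg_1(\zeta)=\tfrac12(\delta^2-\eta^2)\le\tfrac12(\varepsilon+s)^2-\tfrac12\max\{0,\varepsilon^2-s^2\}=\psi(\varepsilon,s)\le\psi(\mu_1,s).\qedhere
\]
\end{proof}

Theorem 7 of \cite{S} obtains large errors from a family of games whose coefficients grow. The next theorem identifies the frames for which a single game has unbounded errors.

\begin{theorem}\label{thm:circle}
Fix a frame.
\begin{enumerate}
\item[(i)] If it is hyperbolic, there is a constant $c$ such that every trap equilibrium of every instance is a $c\mu^2$-MNE.
\item[(ii)] Otherwise there is one instance that has, for every $\Delta$, a trap equilibrium that is not a $\Delta$-MNE.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Extend the cycle periodically to all $t\in\Z$. Let $P_s$ and $P_u$ be the spectral projections of $A$ for the eigenvalues inside and outside the unit circle. Let $A_u$ be the restriction of $A$ to the range of $P_u$. Iterating \eqref{eq:rec} into the past on the first subspace and into the future on the second gives, by boundedness,
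\[
z^t-z^*=\sum_{j\ge0}A^jP_se^{t-1-j}-\sum_{j\ge1}A_u^{-j}P_ue^{t-1+j}.
\]
Hence $|z^t-z^*|\le\kappa\mu$, where $\kappa=\sum_{j\ge0}|A^jP_s|+\sum_{j\ge1}|A_u^{-j}P_u|<\infty$. The mean minimizes expected squared distance, so $s\le|A|\kappa\mu$ in Lemma~\ref{lem:reg}. Thus $c=\frac12(1+|A|\kappa)^2$ works.

(ii) Let $\theta$ be an eigenvalue of $M$ with $|\theta|=1$. Let $E_1$ be a real eigenline if $\theta=\pm1$, and otherwise a real invariant plane on which $M$ has the eigenvalues $\theta,\bar\theta$. Put $E_2=R_2E_1$. Then $R_2$ maps $E_1$ bijectively onto $E_2$, and $R_1E_2=E_1$. By Lemma~\ref{lem:embed} we may assume that $E_1$ and $E_2$ are the whole spaces.

\emph{Case $\theta=\pm1$.} Take $v\ne0$ in $E_1$, the lattices $\Z v$ and $\Z(-R_2v)$, and $b=0$. In lattice coordinates $T_1y=\theta y$ and $T_2x=x$. For an integer $K\geq1$, the run from $(K,-K)$ gives the trap $S_1=S_2=\{\pm K\}$. Uniform mixing is a trap equilibrium, and it has $\reg_1=\frac12K^2|v|_1^2$.

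\emph{Case $\theta\notin\R$.} Take the instance of Lemma~\ref{lem:corner}, with $m=2$. The matrix $H$ is conjugate to a nontrivial rotation. So $G$ has a fixed point $o$, and $H$ preserves an inner-product norm $\nu$. Put $\varphi(w)=\nu(w-o)$, so that $\varphi\circ G=\varphi$. Let $\mathcal E_K$ be the ellipse $\{\varphi\le K\}$.

We claim that, for arbitrarily large $K$, every cell that meets $\mathcal E_K$ has a corner in $\mathcal E_K$. There are constants $h_j,\kappa_j>0$ such that the line $w_j=o_j+s$ meets $\mathcal E_K$ exactly when $|s|\le Kh_j$, in a chord of length $\kappa_j(K^2h_j^2-s^2)^{1/2}$. Lengths here are measured in grid coordinates. Each of the four numbers $o_j\pm Kh_j$ is within $1/10$ of an integer for a set of $K>0$ of density $1/5$. So there are arbitrarily large $K$ for which none of them is. For such $K$, a grid line that meets $\mathcal E_K$ has $|s|\le Kh_j-1/10$. Its chord has length at least $\kappa_j(Kh_j/10)^{1/2}$, which exceeds $1$ for large $K$. A cell that meets this large ellipse cannot contain it, so one of its edges meets a chord. The chord is longer than the edge, so it contains an endpoint of the edge. This proves the claim.

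Fix such a $K$. Whenever $W(x)$ meets $\mathcal E_K$, let the $y$-player choose, among its corners in $\mathcal E_K$, one that maximizes $\varphi$. Let $a$ be the $\nu$-diameter of a cell, and put
\[
Y=\{y\in\Z^2:K-2a\le\varphi(y)\le K\}.
\]
This set is nonempty, by the claim applied to a cell that meets the boundary of $\mathcal E_K$. Suppose $y^t\in Y$. The cell $W(x^{t+1})$ contains $G(y^t)$, where $\varphi$ equals $\varphi(y^t)$. If $\varphi(y^t)\le K-a$, all its corners lie in $\mathcal E_K$, and convexity gives $\varphi(y^{t+2})\ge\varphi(y^t)$. Otherwise all its corners have $\varphi\ge K-2a$. In both cases $y^{t+2}\in Y$.

Start from some $y^0\in Y$ and a best response $x^0$ to it. The same argument gives $y^1\in Y$, and so all $y^t$ lie in $Y$. The run is bounded and ends in a trap with $S_2\subseteq Y$.

The frame on $E_1\times E_2$ is regular. Let $\varrho=(4\Delta+\mu^2)^{1/2}$. By \eqref{eq:loc}, a $\Delta$-MNE has $|\bar z-z^*|\le|(I-A)^{-1}|\varrho$, and some point $z$ of its support has $|z-T\bar z|\le\varrho$. Hence
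\[
|z-z^*|\le\bigl(1+|A||(I-A)^{-1}|\bigr)\varrho .
\]
For large $K$, no point $z=(x,y)$ with $y\in Y$ satisfies this. The finite game on the trap has an MNE, which is therefore not a $\Delta$-MNE.
\end{proof}

We now find the exact error in terms of the parameters used in \cite{S}.

\begin{theorem}\label{thm:sharp}
Suppose $\sigma_1\sigma_2<1$, and put
\[
r_1=\frac{\pi_1+\sigma_1\pi_2}{1-\sigma_1\sigma_2},\qquad
r_2=\frac{\pi_2+\sigma_2\pi_1}{1-\sigma_1\sigma_2},\qquad
\Delta_i=\lambda_i\,r_i\min\Bigl\{r_i-\pi_i,\ \frac{r_i}2\Bigr\}.
\]
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:BR} terminates, and every trap equilibrium has $\reg_i\le\Delta_i$ for $i=1,2$.
\item[(ii)] Let $\lambda_i,\pi_i,\sigma_i$ be any positive numbers with $\sigma_1\sigma_2<1$. Some game with these parameters and $n_1=n_2=2$ has a trap whose unique equilibrium satisfies $\reg_1=\Delta_1$ and $\reg_2=\Delta_2$.
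\end{enumerate}
\end{theorem}

In this notation the bound of \cite[Corollary 10]{S} is $\lambda_i(\pi_i+2r_i)^2$, which exceeds $8\Delta_i$. As $\sigma_i\to0$ it tends to $9\lambda_i\pi_i^2$, while $\Delta_i\to0$.

\begin{proof}
Note that $r_1=\pi_1+\sigma_1r_2$ and $r_2=\pi_2+\sigma_2r_1$.

(i) Termination follows from $\rho(M)\le\sigma_1\sigma_2$. Let $D_1=\max_{x\in S_1}\|x-x^*\|$ and $D_2=\max_{y\in S_2}\|y-y^*\|$. Each $x\in S_1$ is a best response to some $y\in S_2$, and $x^*=T_1y^*$. So $D_1\le\pi_1+\sigma_1D_2$, and likewise $D_2\le\pi_2+\sigma_2D_1$. Hence $D_i\le r_i$. In Lemma~\ref{lem:reg},
\[
s\le\sqrt{\lambda_1}\,\sigma_1(\E\|y-\bar y\|^2)^{1/2}\le\sqrt{\lambda_1}\,\sigma_1D_2\le\sqrt{\lambda_1}(r_1-\pi_1).
\]
With $\mu_1\le\sqrt{\lambda_1}\pi_1$ this gives $\reg_1\le\lambda_1\psi(\pi_1,r_1-\pi_1)=\Delta_1$. The other bound is symmetric.

(ii) Take $Q_i=\lambda_iI$. Nearest points are then Euclidean, and $\pi_i$ is the Euclidean covering radius. Let $e=(1,0)$. For any numbers $r>\pi>0$, we construct a translate $\Gamma=-\Gamma$ of a plane lattice with covering radius $\pi$ such that
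\begin{equation}\label{eq:Gamma}
re\in N((r-\pi)e,\Gamma),\qquad\min_{p\in\Gamma}\|p\|^2=\max\{0,\ r(2\pi-r)\}.
\end{equation}

For $h\in[\pi,2\pi)$ put $g=\sqrt{h(2\pi-h)}\le h$ and
\[
L_h=\{(jh,kg):j,k\in\Z,\ j\equiv k\bmod2\}.
\]
The triangle with vertices $0$ and $(h,\pm g)$ has circumcenter $\pi e$ and circumradius $\pi$. Congruent triangles with vertices in $L_h$ tile the plane. If $w=\sum_jp_jv_j$ is a convex combination of the vertices of one of them, with circumcenter $o$, then
\[
\sum_jp_j\|v_j-w\|^2\le\sum_jp_j\|v_j-o\|^2=\pi^2 .
\]
So the covering radius is at most $\pi$. On the other hand, no point $(jh,kg)\in L_h$ is closer than $\pi$ to $\pi e$. For even $j$ we have $|jh-\pi|\ge\pi$. For odd $j$ the squared distance is at least $(h-\pi)^2+g^2=\pi^2$. Thus the covering radius is $\pi$, and $0$ is a nearest point of $L_h$ to $\pi e$ and to $-\pi e$.

Put $\Gamma=L_h+re$. The first part of \eqref{eq:Gamma} then holds for every $h$. If $r<2\pi$, take $h=r$. Then $\Gamma$ consists of the points $(jh,kg)$ with $j\not\equiv k\bmod2$. It is symmetric, and its least squared norm is $g^2=r(2\pi-r)$. If $r\ge2\pi$, take $h=r/(2q)$ with $q=\lfloor r/(2\pi)\rfloor$. Then $h\in[\pi,2\pi)$ and $re\in L_h$, so $\Gamma=L_h\ni0$. This proves \eqref{eq:Gamma}.

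Let player $i$ play on the set $\Gamma_i$ built from $(r_i,\pi_i)$, with targets $T_1y=\sigma_1y$ and $T_2x=-\sigma_2x$. Translating each player's coordinates turns this into a game \eqref{eq:game} with the same interaction matrices and regrets. Since $\sigma_1r_2=r_1-\pi_1$ and $\sigma_2r_1=r_2-\pi_2$, \eqref{eq:Gamma} shows that
\[
(r_1e,r_2e)\to(r_1e,-r_2e)\to(-r_1e,-r_2e)\to(-r_1e,r_2e)\to(r_1e,r_2e)
\]
is a run. The restricted game is matching pennies. Its unique MNE is uniform, so both mean targets are $0$. By \eqref{eq:reg},
\[
\reg_i=\tfrac12\lambda_i\bigl(r_i^2-\max\{0,r_i(2\pi_i-r_i)\}\bigr)=\Delta_i.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:sharp}(i) applies to every spectrally adequate frame after a linear change of each player's variables, which does not affect regrets. Indeed, $P=\sum_{j\ge0}(A^j)^\top A^j$ is block diagonal and positive definite, and $A^\top PA=P-I$. So $\sigma_1,\sigma_2<1$ in the coordinates $P^{1/2}z$.
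\end{remark}

\subsection{Retrieval of an exact equilibrium.}

After Example~\ref{ex:intro}, one might hope that a trap supports at least one exact MNE when the interaction is weak enough. The next theorem shows that the size of the interaction does not matter.

\begin{theorem}\label{thm:conj}
For a spectrally adequate frame the following are equivalent.
\begin{enumerate}
\item[(a)] In every instance, every trap contains the supports of an MNE of \eqref{eq:game}.
\item[(b)] $\alpha_1C_1=\alpha_2C_2^\top$ for some $\alpha_1,\alpha_2\ge0$, not both zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b), and extend the cycle periodically. If $C_1=0$, then $T_1$ is constant and $(x^t,y^{t+1})$ is a PNE. The case $C_2=0$ is symmetric. Otherwise $\alpha_1,\alpha_2>0$. Put $\Phi=\alpha_1f_1+\alpha_2(\frac12y^\top Q_2y+d_2^\top y)$. Then $\Phi-\alpha_1f_1$ depends only on $y$, and $\Phi-\alpha_2f_2$ only on $x$. Therefore
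\[
\Phi(x^t,y^{t+1})\ge\Phi(x^{t+2},y^{t+1})\ge\Phi(x^{t+2},y^{t+3}).
\]
Periodicity forces equality. So $x^t$ is a best response to $y^{t+1}$, and $(x^t,y^{t+1})$ is a PNE in the trap.

Now suppose (b) fails. Put $p(u,v)=u^\top C_1v$ and $q(u,v)=v^\top C_2u$. These forms are nonzero, and they are not positive multiples of each other. By Proposition~\ref{prop:forms}, the function
\[
\gamma(u,v)=\frac{p(u,v)}{|u|_1^2}\cdot\frac{q(u,v)}{|v|_2^2}\qquad(u,v\ne0)
\]
takes a negative value. It even takes a value in $(-1,0)$. If $n_1=n_2=1$, this holds because $\gamma=M$. If $n_1\ge2$, fix a $v$ at which a negative value occurs. The set $\R^{n_1}\setminus\{0\}$ is connected and contains a zero of $p(\cdot,v)$, so the intermediate value theorem applies. The case $n_2\ge2$ is symmetric.

Take $u,v$ with $\gamma(u,v)\in(-1,0)$, and compress the frame to $\R u\times\R v$. In the bases $u$ and $v$, the interaction coefficients are the two factors of $\gamma$. Rescale $v$ by a nonzero real number so that the first is $-2$. This leaves $\gamma$ unchanged, so the second is $c=-\gamma/2\in(0,\frac12)$. Use the lattices $\Z u$ and $\Z v$, and choose $b$ so that, in lattice coordinates,
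\[
T_1y=2y,\qquad T_2x=\tfrac12+c-cx .
\]
Then $(0,0)\to(0,1)\to(2,1)\to(2,0)\to(0,0)$ is a run with unique best responses. Suppose an MNE is supported in $\{0,2\}\times\{0,1\}$. No real number has both $0$ and $2$ as nearest integers, so the $x$-player does not mix. The best response of the $y$-player is then unique, so the MNE is pure. But none of the four profiles is a PNE. By Lemma~\ref{lem:embed}, (a) fails.
\end{proof}

An exact method must therefore generate strategies outside the trap. To keep them bounded, we use the fact that in an MNE the mean $\bar z$ is close to the target $u=T\bar z$. Fix $\omega\ge\max\{\pi_1,\pi_2\}$. An explicit upper bound for $\pi_i$ is half the sum of the $|\cdot|_i$-lengths of a lattice basis, divided by the square root of the least eigenvalue of $Q_i$. Let $\clip$ be the coordinatewise projection onto $D=[-\omega,\omega]^{n_1+n_2}$.

Given finite nonempty sets $S_i\subset\Lambda_i$, the \emph{clipped problem} asks for a point $u=(u_1,u_2)$ and a mixed profile $\zeta$ with mean $\bar z$ such that
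\begin{equation}\label{eq:clip}
\operatorname{supp}\zeta_i\subseteq N(u_i,S_i)\quad(i=1,2),\qquad (I-A)u=b+A\clip(\bar z-u).
\end{equation}
Without clipping, this would say that $\zeta$ is an MNE of the restricted game. Once the supports and the clipping pattern are fixed, \eqref{eq:clip} is a system of linear equations and inequalities in $u$ and the probabilities. So for rational data it can be solved exactly by finitely many linear programs.

\begin{algorithm}[h]
\caption{Clipped best-response generation}\label{alg:clip}
\begin{algorithmic}[1]
\Require An instance and finite nonempty sets $S_i\subset\Lambda_i$, for example a trap or $S_i=\{0\}$
\Loop
\State Find a solution $(u,\zeta)$ of \eqref{eq:clip}
\State Compute $p_i\in N(u_i,\Lambda_i)$ for $i=1,2$
\State If $|p_i-u_i|_i=\dist(u_i,S_i)$ for both $i$, \Return $\zeta$
\State $S_i\gets S_i\cup\{p_i\}$ for $i=1,2$
\EndLoop
\end{algorithmic}
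\end{algorithm}

\begin{theorem}\label{thm:exact}
Fix a frame.
\begin{enumerate}
\item[(i)] If it is regular, then on every instance Algorithm~\ref{alg:clip} is well defined, stops after finitely many rounds, and returns an exact MNE of \eqref{eq:game}.
\item[(ii)] Otherwise, for all lattices and every $\Delta\ge0$, there are linear terms for which no $\Delta$-MNE exists.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $U=(I-A)^{-1}(b+AD)$ is compact and convex. On $U\times(\conv S_1\times\conv S_2)$ consider the correspondence
\[
(u,z)\mapsto\bigl\{(I-A)^{-1}(b+A\clip(z-u))\bigr\}\times\conv N(u_1,S_1)\times\conv N(u_2,S_2).
\]
Its values are nonempty convex subsets of its compact convex domain. Its graph is closed, because $N(u_i',S_i)\subseteq N(u_i,S_i)$ for $u_i'$ near $u_i$. By Kakutani's theorem \cite{K}, such a correspondence has a fixed point. A fixed point yields a solution of \eqref{eq:clip}.

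Every solution of \eqref{eq:clip} has $u\in U$, whatever the sets $S_i$ are. So $(p_1,p_2)$ always lies in the bounded set $U+D$. Each round except the last adds a new lattice point to some $S_i$, and therefore the algorithm stops.

In the last round, the support of $\zeta_i$ lies in $N(u_i,\Lambda_i)$. Each support point, and hence the mean of $\zeta_i$, is within Euclidean distance $\pi_i\le\omega$ of $u_i$. So $\clip(\bar z-u)=\bar z-u$, and \eqref{eq:clip} reads $u=T\bar z$. By \eqref{eq:reg}, both regrets vanish.

(ii) The range of $I-A$ is a proper subspace. Choose $b$ at distance greater than $(4\Delta+\mu^2)^{1/2}$ from it. Then no profile satisfies \eqref{eq:loc}.
\end{proof}

\section{Limitations and Future Work}

Our conditions are necessary and sufficient for guarantees over all instances of a frame. For a single instance with $\rho(M)=1$ they do not decide termination. Proposition~\ref{prop:ties} also shows that the criterion changes if one considers only runs without ties, and we do not know that criterion. Both questions lead to rounded rotations, whose difficulty is discussed in \cite{B}.

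Theorem~\ref{thm:exact} is a finiteness result. Its proof gives no polynomial bound on the number of rounds, and we have not tested Algorithm~\ref{alg:clip} numerically. Finally, Lemma~\ref{lem:corner} uses the fact that each target depends on one opponent. For three or more players we leave the case $\rho(A)=1$ open.

\begin{thebibliography}{99}
\bibitem{B} C. Baier, F. Funke, S. Jantsch, T. Karimov, E. Lefaucheux, J. Ouaknine, A. Pouly, D. Purser and M. A. Whiteland. Reachability in dynamical systems with rounding. \emph{FSTTCS 2020}, LIPIcs 182, 36:1--36:17.
\bibitem{CDLS} M. Carvalho, G. Dragotto, A. Lodi and S. Sankaranarayanan. Integer programming games: a gentle computational overview. arXiv:2306.02817.
\bibitem{CLP} M. Carvalho, A. Lodi and J. P. Pedroso. Computing Nash equilibria for integer programming games. arXiv:2012.07082.
\bibitem{FS} F. Fabiani and S. Sagratella. Best-response algorithms for a class of monotone Nash equilibrium problems with mixed-integer variables. arXiv:2310.09885.
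\bibitem{GMW} R. Gopalakrishnan, J. R. Marden and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. arXiv:1402.3610.
\bibitem{J} L. B. Jackson. Limit cycles in state-space structures for digital filters. \emph{IEEE Transactions on Circuits and Systems} 26 (1979), 67--68.
\bibitem{K} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal} 8 (1941), 457--459.
\bibitem{LHCB} H. Lee, R. Hildebrand, W. Cai and \.I. E. B\"uy\"uktahtak{\i}n. Best-response dynamics for integer programming games: complexity, convergence, and decentralized invasive species management. arXiv:2409.04078.
\bibitem{MGB} H. B. McMahan, G. J. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. \emph{ICML 2003}.
\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior} 14 (1996), 124--143.
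\bibitem{S} S. Sankaranarayanan. Best-response algorithms for lattice convex-quadratic simultaneous games. arXiv:2405.07119.
\end{thebibliography}

\appendix
\section{Auxiliary results}

\begin{proposition}\label{prop:forms}
Let $p$ and $q$ be nonzero real bilinear forms with $pq\ge0$ everywhere. Then $q=cp$ for some $c>0$.
\end{proposition}

\begin{proof}
Two nonzero linear forms with nonnegative product are proportional, since independent forms take the pair of values $(1,-1)$. Let $V$ be the dense set on which $pq\ne0$. It follows that $q/p$ agrees at any two points of $V$ that share one argument. Given $(u,v),(u',v')\in V$, choose $v''$ outside the kernels of the four nonzero forms $p(u,\cdot)$, $q(u,\cdot)$, $p(u',\cdot)$, $q(u',\cdot)$. Then $q/p$ agrees at $(u,v)$, $(u,v'')$, $(u',v'')$ and $(u',v')$. So it is a positive constant on $V$, and continuity finishes the proof.
\end{proof}

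\section{Extension to multiple players}\label{app:multi}

Let player $i\in\{1,\dots,k\}$ minimize $\frac12x_i^\top Q_ix_i+(C_ix_{-i}+d_i)^\top x_i$ over a lattice, and put $R_i=Q_i^{-1}C_i$. The joint target is again $Az+b$, where $(Az)_i=-R_iz_{-i}$. Theorem~\ref{thm:term}(i), Remark~\ref{rem:slab} and Theorem~\ref{thm:exact} hold with the same proofs. One reads the spectral conditions on $A$, and replaces $4\Delta+\mu^2$ by $2k\Delta+\sum_i\mu_i^2$.

Appendix B of \cite{S} sketches an argument that $\|R_i\|<1$ for all $i$ gives termination for any number of players. This fails for $k\ge3$. The exact condition is the following.

\begin{proposition}
Let $k\ge2$ and $\sigma_1,\dots,\sigma_k>0$. Every run of every $k$-player game with $\|R_i\|\le\sigma_i$ for all $i$ terminates if and only if
\[
\sum_{i=1}^k\frac{\sigma_i^2}{1+\sigma_i^2}<1 .
\]
For equal $\sigma_i$ the threshold is $1/\sqrt{k-1}$.
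\end{proposition}

\begin{proof}
Put $w_i=\sigma_i^2/(1+\sigma_i^2)$. Suppose $Av=\theta v$ with $\|v\|=1$ and $|\theta|\ge1$. Then $\|v_i\|^2\le\sigma_i^2(1-\|v_i\|^2)$, that is, $\|v_i\|^2\le w_i$. Summing gives $\sum_iw_i\ge1$. So $\sum_iw_i<1$ implies $\rho(A)<1$, and every run terminates.

Conversely, let $\sum_iw_i\ge1$, and put $v_i=(w_i/\sum_jw_j)^{1/2}$. Give each player one integer variable, and set $A_{ij}=v_iv_j/(1-v_i^2)$ for $j\ne i$. Then $\|R_i\|=v_i/\sqrt{1-v_i^2}\le\sigma_i$ and $Av=v$. Take a real row vector $\ell\ne0$ with $\ell A=\ell$, and choose $b$ with $\ell b>\frac12\sum_i|\ell_i|$. Each rounding error is at most $\frac12$ in absolute value, so $\ell z^t$ increases strictly along every run. No run terminates.
\end{proof}

\end{document}
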